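\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{How long must a ballot be?\\ Costly marks and utilitarian efficiency in large multi-winner elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many marks must a ballot allow if an election is to choose the best committee? We study the election of $k$ out of $m$ candidates by $n$ strategic voters with independent, bounded utilities. Each voter pays a private cost for every mark she makes. Costs are i.i.d., independent of utilities and approximately uniform near zero. A possibly randomised rule with a fixed finite set of ballots is called \emph{efficient} if its utilitarian loss per voter, in the worst equilibrium of the worst electorate, tends to zero as $n$ grows with $m$ fixed.

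When utilities range over a linear space of dimension $d$, ignoring constants, we show that an efficient rule with ballots of length at most $R$ exists if and only if $R\ge d$. For additive utilities the threshold is $m-1$, whatever the number of seats. It is attained by a randomised rule in which voters mark candidates `for' or `against'. Equilibria of this rule always exist, and all of them have loss $O(n^{-1/30})$. This gives a counterpart of Ledyard's two-candidate theorem for any number of candidates and seats. Below the threshold, every finite ballot design and every method of counting fails.

We also show that for $m\ge3$ and additive utilities, no anonymous and neutral rule on ordinary approval ballots is efficient, even without a length restriction. Finally, voters who place private weights on their $j^*$ favourite committee members require ballots of length at least $j^*(m-k)$.
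\end{abstract}

\section{Introduction}

Many committee elections limit the number of candidates that a voter may mark. The most familiar limit is the number of seats: one mark under plurality, and seven in the election of the seven-member government of Zurich. Laslier and Van der Straeten~\cite{Las16} observed that this practice appears to have no theoretical foundation.

Lee~\cite{Lee17} took up the question. He showed that, under complete information and a broad class of scoring rules, a voter who cares about her $j^*$ favourite committee members has a best response with at most $j^*$ approvals. A limit of $k$ therefore never constrains an individual. He then studied lazy voters, who cast a shortest best response. Under approval voting their pure equilibria have desirable properties but may fail to exist. He concluded that voting costs and ballot-length restrictions create a trade-off between stable and desirable outcomes.

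That equilibrium analysis concerns one rule, and it treats costs and restrictions as two sources of the same behaviour. It leaves the designer's question open. Given that marks are costly, is there a rule whose equilibria always exist and always elect a nearly optimal committee? If so, how long must its ballots be?

For two candidates there is a classical answer. Ledyard~\cite{Led84} showed that, when voting costs are private and random, a voter's probability of turning out is roughly proportional to her stake in the result. Large majority elections then maximise utilitarian welfare. With more candidates this reasoning breaks down. A voter's stake depends on which candidates she expects to be in contention, and such expectations can be self-fulfilling.

We answer the designer's question for any number of candidates and seats. As in Lee's model, longer ballots are more costly. As in Ledyard's, costs are private and random, and we study Bayesian equilibria of large elections. Costs are i.i.d., independent of utilities and approximately uniform near zero. Rules may randomise, and the set of ballots is finite and does not grow with the electorate. We call a rule efficient if its welfare loss per voter vanishes uniformly over electorates and equilibria.

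\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) is that, for any linear space of utility functions, the shortest ballot length compatible with efficiency equals the dimension of that space modulo constants. For additive utilities this is $m-1$. The usual limit of $k$ marks thus rules out efficiency as soon as two candidates must lose.

The lower bound (Theorem~\ref{thm:lower}) holds for all rules and all finite ballot designs. It uses privately known utilities, and the bad electorate may depend on the rule and on $n$. For Lee's $j^*$ set-extension utilities with private weights, it shows that length $j^*(m-k)$ is necessary. We do not prove a matching upper bound for that non-linear class.

The upper bound (Theorem~\ref{thm:upper}) uses one explicit rule, which needs no knowledge of the distributions of utilities or costs. It covers asymmetric equilibria and voters who are not identically distributed. In particular it covers any commonly known profile of utilities in the domain.

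The rule lets voters mark a candidate negatively. Theorem~\ref{thm:approval} shows that approvals alone are not enough: for $m\ge3$ and additive utilities, no anonymous and neutral rule on approval ballots is efficient at any length.

\paragraph{Outline and structure}
Section~2 discusses earlier work and Section~3 sets out the model. Section~4 proves the lower bound. Section~5 analyses equilibria with long ballots, first with and then without negative marks. Section~6 concludes. Three proofs are deferred to the appendix.

\section{Related literature}

Lazy voting was studied for plurality by Desmedt and Elkind~\cite{DE10} and Elkind et al.~\cite{Elk15}, and for committees by Lee~\cite{Lee17}. Laslier and Van der Straeten~\cite{Las16} analyse large multi-winner approval elections with costless voting. Venema-Los et al.~\cite{Ven24} show that a limit on ballot length can improve representation in party-list elections. Our criterion is utilitarian, so our results do not bear on that argument for a limit.

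Ledyard's theorem was developed further by Myerson~\cite{Mye00} and Krishna and Morgan~\cite{KM15}, again for two candidates. We take from this work the idea that random costs make participation proportional to intensity of preference. For several candidates, Arzumanyan and Polborn~\cite{AP17} study a model of costly plurality voting. In its equilibria all candidates who receive votes are equally likely to win, regardless of their support.

The closest positive results for many alternatives use money. Building on quadratic voting~\cite{LW18}, Eguia et al.~\cite{Egu19,Egu23} let agents buy a real number of votes for or against each alternative, and choose the outcome by a logit lottery. They prove asymptotic efficiency under distributional assumptions. Without such assumptions, Monroe and Waggoner~\cite{MW24} show that pure equilibria of this mechanism have a welfare ratio tending to one for two alternatives, and at least $1/m$ for $m$ alternatives. We borrow signed votes and the logit lottery from this mechanism. Our rule has no transfers and only three options on each line of the ballot. For additive utilities it needs a line for each candidate rather than for each committee.

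Adding a rarely used lottery to create incentives is an idea from virtual implementation~\cite{AS91}. N\'u\~nez and Pivato~\cite{NP19} apply it to large elections, under conditions on beliefs which make that lottery outweigh the chance of being pivotal. In our model beliefs are determined in equilibrium, and pivotal incentives can be far stronger than those of the added lottery.

Finally, our lower bound is in the spirit of dimension bounds for message spaces~\cite{MR74}, and of the trade-off between communication and welfare for sincere voters~\cite{Man19}. Here the message space is finite, and the resource being counted is the number of distinct costs that a voter can choose to incur.

\section{Model}

\subsection{Voters, candidates and preferences}

There are $n$ voters and a set $C=\{1,\dots,m\}$ of candidates. Fix $1\le k<m$. Let $\W$ be the set of committees of size $k$, and let $L=|\W|$. For functions $U,U':\W\to\Rr$ write
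\[
\langle U,U'\rangle=\frac1L\sum_{W\in\W}U(W)U'(W),\qquad U^\circ=U-\langle U,1\rangle .
\]
A \emph{domain} is a set $\D$ of utility functions $U:\W\to[0,1]$. Indifferences are allowed.

\begin{definition}[Linear domain]
A domain is \emph{linear of dimension $d\ge1$} if it equals $\{U\in[0,1]^{\W}:U^\circ\in X\}$, where $X$ is a $d$-dimensional vector space of functions with mean zero.
\end{definition}

The \emph{additive domain} consists of the utility functions $U(W)=\sum_{c\in W}u(c)$ with $u\in\Rr^m$. It is linear of dimension $m-1$, since $U^\circ=0$ exactly when $u$ is constant. The domain of all utility functions is linear of dimension $\binom mk-1$. The two coincide when $k=1$.

We also consider the order weighted average (OWA) utilities used in~\cite{Lee17}. For $1\le j^*\le k$, the \emph{$j^*$ set-extension domain} consists of all utility functions
\[
U(W)=\sum_{j=1}^{j^*}\lambda_j\,u(w_j),\qquad \lambda_1,\dots,\lambda_{j^*}>0,
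\]
where $w_j$ is the $j$-th best member of $W$ according to $u$. Both $u$ and $\lambda$ may vary within the domain.

An \emph{electorate} is a list $(D_1,\dots,D_n)$ of probability distributions on $\D$, commonly known to the voters. Voter $i$ privately draws $U_i$ from $D_i$, independently of the others. Point masses give commonly known utilities. The \emph{welfare function} is $V=\frac1n\sum_i\E U_i$.

\subsection{Ballots, costs and voting rules}

\begin{definition}[Ballot format]
A \emph{format of length at most $R$} is a finite set $\B$ of ballots in which each ballot $b$ is assigned a length $|b|\in\{0,1,\dots,R\}$.
\end{definition}

\emph{Approval ballots} are subsets of $C$, with length equal to cardinality. \emph{For-and-against ballots} are vectors in $\{-1,0,1\}^m$, with length equal to the number of non-zero entries. In either case an \emph{$R$ ballot-length restriction} removes the ballots longer than $R$. The definition also allows a single `mark' to be something as elaborate as a ranking of all committees.

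A \emph{rule} specifies, for each $n$, a map from $\B^n$ to lotteries over $\W$. It is \emph{anonymous} if permuting the voters leaves the lottery unchanged. For the two formats above, it is \emph{neutral} if relabelling the candidates on all ballots relabels the lottery in the same way.

If voter $i$ casts $b$ and $W$ is elected, her payoff is $U_i(W)-\gamma_i|b|$. The following assumption is maintained throughout.

\begin{assumption}\label{ass}
The costs $\gamma_i$ are private, positive, i.i.d.\ with finite mean, and independent of all utilities. Their distribution function satisfies $F(t)=\rho t+O(t^2)$ as $t\downarrow0$, for some $\rho>0$.
\end{assumption}

The uniform distribution on $[0,1]$ and the exponential distributions are examples.

\subsection{Equilibrium and efficiency}

A strategy maps $(U_i,\gamma_i)$ to a lottery over ballots, and \emph{equilibrium} means Bayesian Nash equilibrium. The following existence result is standard; a short proof is in the appendix.

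\begin{lemma}\label{lem:exist}
Every rule has an equilibrium in every electorate. If the rule is anonymous and the $D_i$ are equal, there is a symmetric equilibrium, meaning one in which all voters use the same strategy. If also the rule is neutral and $D_i$ is invariant under relabelling the candidates, this strategy can be chosen to commute with relabelling.
\end{lemma}

\begin{definition}[Loss and efficiency]
If an equilibrium elects each $W$ with probability $P(W)$, its \emph{loss} is
\[
\max_{W}V(W)-\sum_WP(W)V(W).
\]
A rule is \emph{efficient} on $\D$ if the supremum of the loss, over all $n$-voter electorates and all their equilibria, tends to zero as $n\to\infty$. Here $m$, $k$, $\B$ and $F$ are fixed.
\end{definition}

The realised average $\frac1n\sum_iU_i$ is within $O(n^{-1/2})$ of $V$ in expectation. Measuring the loss by realised utilities would therefore give the same notion of efficiency.

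\section{Ballot-length restrictions and the information in a ballot}

This section shows that short ballots cannot tell the rule which committee is best.

The intuition is that a voter's decision has two parts. She first identifies the best ballots of each length, which places her in one of finitely many classes. She then chooses a length according to her cost. Within a class, all that distinguishes one utility function from another is the resulting distribution over lengths, and this has only $R$ degrees of freedom. If utilities have more, we can change the electorate's preferences without changing how it votes.

\begin{definition}[Rich and balanced domains]
A domain $\D$ is \emph{$R$-rich} if $\{U^\circ:U\in\D\}$ is not contained in a finite union of affine subspaces of dimension at most $R$. It is \emph{balanced} if every finite subset of $\D$ lies in a finite set $\Theta\subseteq\D$ with $\sum_{U\in\Theta}U^\circ=0$.
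\end{definition}

\begin{theorem}\label{thm:lower}
Let $\D$ be $R$-rich and balanced, and let $\B$ be a format of length at most $R$. There is $\eta>0$, depending only on $\D$, $R$ and $|\B|$, such that for every rule and every $n$, some electorate has an equilibrium with loss at least $\eta$. If the rule is anonymous, the voters can be taken identically distributed and the equilibrium symmetric.
\end{theorem}

\begin{proof}
Choose $\Theta_0\subseteq\D$ with $(R+1)2^{|\B|}+1$ members such that, for any $R+2$ of them, the functions $U^\circ$ are affinely independent. This can be done one member at a time. By richness, each new $U^\circ$ can avoid the affine hulls of all sets of at most $R+1$ earlier ones. Extend $\Theta_0$ to a finite set $\Theta\subseteq\D$ with $\sum_{U\in\Theta}U^\circ=0$.

Let every $D_i$ be uniform on $\Theta$, so that $V$ is constant. Fix an equilibrium, symmetric if the rule is anonymous, and let $P$ be its distribution over committees.

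Fix a voter $i$. For $U\in\Theta$, let $\B(U)$ be the set of ballots that maximise her expected value of $U$ among ballots of the same length, given the other voters' strategies. This set does not depend on her cost. By the pigeonhole principle, some $R+2$ types $U^1,\dots,U^{R+2}\in\Theta_0$ have the same set $\B(U^t)$. Call these types the \emph{pool}.

Let $q_t\in\Rr^{R+1}$ be the distribution of the length of her ballot when her utility is $U^t$. These $R+2$ vectors are linearly dependent, so there is $h\in\Rr^{R+2}$ with
\[
\sum_th_tq_t=0,\qquad \max_t|h_t|=1/|\Theta| .
\]
Adding the coordinates of the first equation gives $\sum_th_t=0$. Changing the probability of each $U^t$ by $h_t$, or of each by $-h_t$, therefore gives probability distributions $D_i^+$ and $D_i^-$.

Now modify her strategy. Types outside the pool vote as before. A type in the pool chooses its length $\ell$ as before, and then draws a ballot from $\nu_\ell$. Here $\nu_\ell$ is the distribution of her ballot in the original equilibrium, conditional on her type being in the pool and the length being $\ell$. It is supported on the common set $\B(U^t)$, so the modified strategy is still a best response.

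Under $D_i^\pm$, the probability that her type is in the pool and her ballot has length $\ell$ is $\sum_t(1/|\Theta|\pm h_t)q_t(\ell)$, which equals its original value. Hence the distribution of her ballot is unchanged. Voters affect one another only through these distributions. So we may make this change for all voters at once, with any choice of signs, and obtain an equilibrium whose outcome distribution is still $P$.

It remains to see that welfare has changed. Put $\Delta_i=\sum_th_t(U^t)^\circ$, using voter $i$'s pool and vector $h$. There are finitely many possible pools, and each is affinely independent. By compactness, $\max_W|\Delta_i(W)|\ge\delta$ for some $\delta>0$ depending only on $\Theta_0$, $\Theta$ and $R$. Some committee $W_0$ therefore has $\sum_i|\Delta_i(W_0)|\ge n\delta/L$. Replacing $h$ by $-h$ where necessary, assume that $\Delta_i(W_0)\ge0$ for all $i$.

The function $\Delta=\frac1n\sum_i\Delta_i$ has mean zero, and $\Delta(W_0)\ge\delta/L$. Up to constants, the electorates $(D_i^+)_i$ and $(D_i^-)_i$ have welfare functions $\Delta$ and $-\Delta$. Both have an equilibrium with outcome distribution $P$, and the two losses add up to
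\[
\max_W\Delta(W)-\min_W\Delta(W)\ge\delta/L .
\]
One of them is at least $\eta=\delta/(2L)$. If the original equilibrium is symmetric, we use the same pool and the same $h$ for every voter.
\end{proof}

The next lemma identifies domains to which the theorem applies. Its proof is in the appendix.

\begin{lemma}\label{lem:rich}
A linear domain of dimension $d$ is balanced, and it is $R$-rich for every $R<d$. The $j^*$ set-extension domain is balanced, and it is $R$-rich for every $R<j^*(m-k)$.
\end{lemma}

We record three consequences. The first concerns the limit of one mark per seat, which never constrains an individual voter in Lee's model.

\begin{corollary}
If $m\ge k+2$, no rule with ballots of length at most $k$ is efficient on the additive domain.
\end{corollary}

The second concerns the standard model of costly voting, in which a voter pays to take part and may then cast any ballot. This is the case $R=1$. It explains why Ledyard's theorem is a theorem about two candidates.

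\begin{corollary}
Suppose that $m\ge3$ and that all ballots other than abstention have the same cost. Then no rule with a finite set of ballots is efficient on the additive domain. This includes all rules based on rankings or on a finite scale of grades.
\end{corollary}

The third should be compared with Lee's bound of $j^*$ on the length of a minimal best response.

\begin{corollary}\label{cor:owa}
An efficient rule on the $j^*$ set-extension domain needs ballots of length at least $j^*(m-k)$. If $j^*(m-k)>m$, no format with at most one mark per candidate suffices.
\end{corollary}

\section{Equilibrium analysis: costly voting with long ballots}

\subsection{For-and-against ballots}

We now show that the lower bound is exact for linear domains. Let $\D$ be linear, with associated space $X$. A \emph{frame} is a list $\xi_1,\dots,\xi_r\in X$ such that
\[
U^\circ=\sum_{j=1}^r\langle U,\xi_j\rangle\,\xi_j\qquad\text{for all }U\in\D .
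\]
An orthonormal basis of $X$ is a frame with $r=d$. Write $\xi(W)=(\xi_1(W),\dots,\xi_r(W))$. For $z\in\Rr^r$, let $\pi_z$ be the lottery in which $W$ has probability proportional to $\exp(z\cdot\xi(W))$.

\begin{definition}[Net-score rule]
Each voter casts $b_i\in\{-1,0,1\}^r$, whose length is its number of non-zero entries. With $S=\sum_ib_i$, the committee is drawn from
\[
(1-\eps)\,\pi_{\alpha S}+\eps\,\pi_{\beta S},\qquad\text{where }\ \alpha=n^{-1/3},\quad\beta=n^{-1/2},\quad\eps=n^{-1/30}.
\]
\end{definition}

For the additive domain there is a natural frame with one element per candidate:
\begin{equation}\label{eq:frame}
\xi_c(W)=a\Big(\one[c\in W]-\frac km\Big),\qquad a=\sqrt{\frac{m(m-1)}{k(m-k)}} .
\end{equation}
Direct calculation gives $\langle\xi_c,\xi_{c'}\rangle=\one[c=c']-1/m$ and $\sum_c\xi_c=0$. An additive $U$ has $U^\circ=a^{-1}\sum_cu(c)\xi_c$. Hence $\langle U,\xi_c\rangle=(u(c)-\bar u)/a$, where $\bar u$ is the average entry of $u$, and the frame identity follows.

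With this frame, $S_c$ is the number of marks for $c$ minus the number against. The rule is anonymous and neutral, and raising $S_c$ raises the probability that $c$ is elected. If the $k$ highest net scores exceed the rest by much more than $n^{1/3}$, those $k$ candidates win with probability tending to one.

\begin{theorem}\label{thm:upper}
Let $\D$ be a linear domain with frame $\xi$. In every equilibrium of the net-score rule, in every electorate, the loss is $O(n^{-1/30})$ and each voter's expected voting cost is $O(n^{-2/3})$. Moreover,
\begin{equation}\label{eq:reveal}
\E\,\Big\|\frac{S}{\rho\,n^{7/15}}-v\Big\|=O(n^{-1/30}),\qquad\text{where }v=\big(\langle V,\xi_j\rangle\big)_{j\le r}.
\end{equation}
The implied constants depend only on $m$, $\xi$ and $F$.
\end{theorem}

For the frame \eqref{eq:frame}, equation \eqref{eq:reveal} says that the net scores reveal the average utility of every candidate, up to a common shift and scale.

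The role of the lottery $\pi_{\beta S}$ is to give every line of the ballot some influence, including the lines of candidates whom nobody expects to win. It does not make voters sincere. In a close race, the incentives from $\pi_{\alpha S}$ can be stronger by a factor of order $\alpha/(\eps\beta)=n^{1/5}$. The main work is to show that the marks induced by these stronger incentives almost cancel.

We start with some facts about logit lotteries. Write $\E_z$ for expectation under $\pi_z$, and $H(z)$ for the covariance matrix of $\xi(W)$ under $\pi_z$. This matrix is positive semidefinite and bounded uniformly in $z$. Let $G_U(z)$ be the gradient of $z\mapsto\E_zU$.

\begin{lemma}\label{lem:logit}
The maps $G_U$ are bounded and Lipschitz, uniformly over $U\in\D$. They satisfy $G_U(0)=(\langle U,\xi_j\rangle)_j$ and $G_U(z)=H(z)G_U(0)$. In addition, for every $z$,
\begin{equation}\label{eq:logit}
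\max_Wz\cdot\xi(W)-\E_z[z\cdot\xi]\le L,\qquad z^\top H(z)z\le L .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation shows that $G_U(z)$ is the covariance of $\xi$ with $U$ under $\pi_z$, and that its partial derivatives are third central moments. All of these are bounded. The lottery $\pi_0$ is uniform, which gives the formula for $G_U(0)$. The frame identity then reads $U^\circ=G_U(0)\cdot\xi$, which gives the formula for $G_U(z)$.

For \eqref{eq:logit}, put $y_W=\max_{W'}z\cdot\xi(W')-z\cdot\xi(W)\ge0$. Then $\pi_z(W)\le e^{-y_W}$. Since $ye^{-y}\le1$ and $y^2e^{-y}\le1$ for $y\ge0$, we have $\E_zy_W\le L$ and $\E_zy_W^2\le L$. Finally, $z^\top H(z)z$ is the variance of $y_W$.
\end{proof}

Fix an electorate and an equilibrium, and let $S$ be the resulting random vector of net scores. For $s\in\Rr^r$ and a fixed $U\in\D$, define
\[
\Psi_U(s)=(1-\eps)\E_{\alpha s}U+\eps\,\E_{\beta s}U,\qquad g(U)=\E\,\nabla\Psi_U(S).
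\]
Thus $g_j(U)$ measures the value to type $U$ of one more mark on line $j$. The next lemma is Ledyard's observation, applied to each line separately. Because marks may have either sign, the expected mark is approximately linear in $g_j(U)$, and we can add over voters.

\begin{lemma}\label{lem:linear}
We have $\E S=\rho n\,g(V)+O(n\alpha^2)$ and $\E\|S-\E S\|^2=O(n\alpha)$. Each voter's expected voting cost is $O(\alpha^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:logit},
\begin{equation}\label{eq:grad}
\nabla\Psi_U(s)=(1-\eps)\alpha\,G_U(\alpha s)+\eps\beta\,G_U(\beta s)
\end{equation}
has norm $O(\alpha)$ and Lipschitz constant $O(\alpha^2)$. Let $S_{-i}$ be the sum of the other voters' ballots. If voter $i$ has type $(U,\gamma)$ and casts $b$, her expected payoff is $\E\Psi_U(S_{-i}+b)-\gamma|b|$. The vectors $S-S_{-i}$ and $b$ are bounded. Hence raising the $j$-th entry of $b$ by one changes $\E\Psi_U(S_{-i}+b)$ by an amount within $e$ of $g_j(U)$, where $e=O(\alpha^2)$ does not depend on $i$, $U$ or $b$.

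A best response cannot be improved by changing one entry. Its $j$-th entry is therefore the sign of $g_j(U)$ if $\gamma<|g_j(U)|-e$, and is zero if $\gamma>|g_j(U)|+e$. By Assumption~\ref{ass}, the first event has probability $\rho|g_j(U)|+O(\alpha^2)$, and the probability that neither occurs is $O(\alpha^2)$. Thus
\[
\E[\,b_i\mid U_i=U\,]=\rho\,g(U)+O(\alpha^2).
\]
Since $g$ is linear in $U$, taking expectations and summing over $i$ proves the first claim.

A voter makes a mark only if her cost is $O(\alpha)$, which has probability $O(\alpha)$. This bounds her expected cost. As ballots are independent, it also bounds the variance of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $n$ is large. Put $Z=\alpha S$ and $z=\E Z$. Since $n\alpha^3=1$, Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:conc}
z=\rho n\alpha\,g(V)+O(1),\qquad\E\|Z-z\|^2=O(1).
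\end{equation}
Define
\[
K=(1-\eps)\rho n\alpha^2\le\rho\eps^{-10},\qquad\Lambda=\eps\rho n\alpha\beta=\rho\eps^{-4},\qquad\bar H=\E H(Z),\qquad w=K\bar Hv .
\]
The vector $w$ is the contribution of the incentives from $\pi_{\alpha S}$. To see this, note that $V\in\D$, $G_V(0)=v$ and $\beta/\alpha=\eps^5$. Substituting \eqref{eq:grad} into \eqref{eq:conc} gives
\[
z=w+\Lambda\,\E G_V(\eps^5Z)+O(1).
\]
As $G_V$ is Lipschitz and $\E\|Z\|\le\|z\|+O(1)$, we obtain
\begin{equation}\label{eq:decomp}
z=w+\Lambda v+y,\qquad\text{with }\|y\|=O(1+\eps\|z\|).
\end{equation}
Now $\|z\|\le\|w\|+O(\Lambda)+\|y\|$ and $\eps\Lambda\ge\rho$. For large $n$ it follows that
\begin{equation}\label{eq:y}
\|y\|=O(\eps\|w\|+\eps\Lambda).
\end{equation}

We next bound $w$. Since each $H(Z)$ is positive semidefinite, \eqref{eq:logit} and \eqref{eq:conc} give
\[
z^\top\bar Hz\le2\,\E\big[Z^\top H(Z)Z\big]+2\,\E\big[(Z-z)^\top H(Z)(Z-z)\big]\le M
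\]
for a constant $M$. Note also that $w\cdot v=Kv^\top\bar Hv\ge0$. The Cauchy--Schwarz inequality for $\bar H$, followed by the inequality of arithmetic and geometric means, yields
\[
w\cdot z=Kv^\top\bar Hz\le\sqrt{MK\,(w\cdot v)}\le\Lambda\,(w\cdot v)+\frac{MK}{4\Lambda}.
\]
On the other hand, \eqref{eq:decomp} gives $w\cdot z=\|w\|^2+\Lambda\,(w\cdot v)+w\cdot y$. The terms $\Lambda\,(w\cdot v)$ cancel, leaving
\[
\|w\|^2\le\frac{MK}{4\Lambda}+\|w\|\,\|y\| .
\]
Since $\sqrt{K/\Lambda}\le\eps^{-3}=\eps\Lambda/\rho$, this implies $\|w\|\le O(\eps\Lambda)+\|y\|$. Together with \eqref{eq:y}, it shows that $\|w\|$ and $\|y\|$ are both $O(\eps\Lambda)$ for large $n$. By \eqref{eq:conc} and \eqref{eq:decomp},
\[
\E\|Z/\Lambda-v\|=O(\eps).
\]
This is \eqref{eq:reveal}, because $\Lambda/\alpha=\rho n^{7/15}$.

Finally, $V^\circ=v\cdot\xi$. For every realisation of $Z$, the first inequality in \eqref{eq:logit} therefore gives
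\[
\max_WV(W)-\E_ZV\le L/\Lambda+O\big(\|Z/\Lambda-v\|\big).
\]
The right-hand side has expectation $O(\eps)$. The lottery $\pi_{\beta S}$ is used with probability $\eps$, so it adds at most $\eps$ to the loss. The bound on voting costs was proved in Lemma~\ref{lem:linear}.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}[The length of the string]\label{thm:main}
On a linear domain of dimension $d$, some format of length at most $R$ admits an efficient rule if and only if $R\ge d$.

On the additive domain, for-and-against ballots with an $R$ ballot-length restriction admit an efficient rule if and only if $R\ge m-1$. Without a restriction they admit an efficient rule that is anonymous and neutral.
\end{theorem}

\begin{proof}
Necessity in both statements follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:rich}. Theorem~\ref{thm:upper} with an orthonormal basis gives sufficiency in the first statement. With the frame \eqref{eq:frame} it gives the final claim.

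For $R=m-1$, let $\theta=1/(1+\sqrt m)$ and put $\xi'_c=\xi_c-\theta\xi_m$ for $c<m$. Then
\[
\langle\xi'_c,\xi'_{c'}\rangle=\one[c=c']+\theta^2-(1-\theta)^2/m=\one[c=c'],
\]
so these functions form an orthonormal basis of $X$. The corresponding net-score rule counts the marks on the first $m-1$ candidates, and assigns candidate $m$ the score $-\theta\sum_{c<m}S_c$. Marks on candidate $m$ are ignored, so none is made in equilibrium, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Approval ballots}

Unrestricted approval ballots can have length $m$, so Theorem~\ref{thm:lower} does not exclude them on the additive domain. The proof of Lemma~\ref{lem:linear}, however, does not carry over. Without negative marks, the expected mark on a line follows the positive part of its value, and this is not linear in the voter's utility. The next theorem shows that no anonymous and neutral way of counting can repair the defect.

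\begin{theorem}\label{thm:approval}
Let $m\ge3$ and let $\D$ be the additive domain. There is $\eta>0$, depending only on $m$, $k$ and $F$, with the following property. For every $n$ and every anonymous and neutral rule on approval ballots, with or without a ballot-length restriction, some electorate of identically distributed voters has a symmetric equilibrium with loss at least $\eta$.
\end{theorem}

The theorem covers approval voting, proportional approval voting and all other anonymous and neutral approval-based committee rules, with ties broken uniformly at random. The condition $m\ge3$ cannot be dropped. For $m=2$, the ballots $\{1\}$, $\emptyset$ and $\{2\}$ can serve as $1$, $0$ and $-1$ in the net-score rule.

The proof is in the appendix. Its first part shows that efficiency forces each of the lengths $1,\dots,m-1$ to measure one of the $m-1$ gaps between consecutive candidates in a voter's ranking. Its second part shows that such behaviour cannot be optimal when all approvals cost the same.

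\section{Conclusion}

In our model, voting costs and ballot-length restrictions have very different effects. A cost per mark is what allows an election to measure intensity of preference: the case $R=0$ of Theorem~\ref{thm:lower} shows that costless finite ballots are never efficient on a linear domain. A restriction limits how many dimensions of preference can be measured. For additive utilities, $m-1$ marks are necessary and sufficient. With that many marks, private random costs and a randomised rule, a large election always has an equilibrium and every equilibrium is nearly optimal.

The results are asymptotic. The rate $n^{-1/30}$ is too slow to give a useful guarantee in an actual election, and the constants in the lower bounds may be very small. For the $j^*$ set-extension domain we have shown only that the required length lies between $j^*(m-k)$ and $\binom mk-1$. We also leave open whether a deterministic rule can attain the threshold, and whether approval ballots of length at least $m-1$ can be efficient on the additive domain once anonymity or neutrality is dropped.

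\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We use the usual fixed-point argument for Bayesian games; see~\cite{MW85}. A voter's strategies form a convex, weak$^*$ compact set of bounded measurable functions of her type. Her ex ante payoff is affine in her own strategy. It is a polynomial in finitely many weak$^*$ continuous linear functionals of the strategies, and so is jointly continuous. The best-response correspondence therefore has a closed graph and non-empty convex values. Any such correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point~\cite{Gli52}.

If a finite group of symmetries acts on the game, apply the same theorem to the invariant strategy profiles. The restricted correspondence has non-empty values, because a best response to an invariant profile can be averaged over the group.
\end{proof}

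\begin{proof}[Proof of Lemma~\ref{lem:rich}]
A linear domain is balanced, since any finite subset can be closed under $U\mapsto1-U$. It contains $\frac12+Y$ for all sufficiently small $Y\in X$. An open subset of $X$ is not covered by finitely many affine subspaces of dimension less than $d$, which proves richness.

The set-extension domain is balanced, since any finite subset can be closed under relabelling of the candidates, after which its sum is constant on $\W$.

For richness, consider voters with $u(m)=0$ and $\delta_t=u(t)-u(t+1)>0$ for $t<m$. For $1\le j\le j^*$ and $j\le t<j+m-k$, let $\chi_{j,t}(W)$ be $1$ if $W$ contains at least $j$ of the candidates $1,\dots,t$, and $0$ otherwise. The $j$-th best member $w_j$ of $W$ lies between $j$ and $j+m-k$, so $u(w_j)=u(j+m-k)+\sum_t\delta_t\chi_{j,t}(W)$. Hence
\begin{equation}\label{eq:owa}
U^\circ=\sum_{j,t}\lambda_j\delta_t\,\chi_{j,t}^\circ .
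\end{equation}
All sufficiently small positive $(\lambda,\delta)$ give members of the domain.

Regard \eqref{eq:owa} as a polynomial map defined for all real $(\lambda,\delta)$. The preimage of an affine subspace is either the whole parameter space or a Lebesgue null set. So if finitely many affine subspaces contain all the functions $U^\circ$ from the domain, one of them contains the whole image of this map. In particular, it contains $0$ and every $\chi^\circ_{j,t}$.

It remains to check that these $j^*(m-k)$ functions are linearly independent. Take the set $\{1,\dots,j-1\}\cup\{m-k+j+1,\dots,m\}$ and add either $t$ or $t+1$. Among our functions, only $\chi_{j,t}$ takes different values on the two resulting committees. Its coefficient in any constant linear combination must therefore be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approval}]
A restriction can be absorbed into the rule by counting overlong ballots as empty, since such ballots are then never cast. So assume there is no restriction, and put $d=m-1\ge2$.

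Suppose that the theorem is false. Then, for a sequence of positive numbers $\delta\to0$, there are values of $n$ and anonymous, neutral rules whose loss is at most $\delta$ in every symmetric equilibrium with identically distributed voters. Put $s=\sqrt\delta$. All limits below are taken along this sequence, and we pass to subsequences freely.

\medskip\noindent\emph{Step 1: a symmetric electorate.}
For $1\le p\le d$, let $e_p\in\Rr^m$ be the indicator of $\{1,\dots,p\}$, and let $u^*=\sum_pe_p$. Let $\Theta$ consist of $0$ and all permutations of $e_1,\dots,e_d,u^*$. Each voter draws $u$ uniformly from $\Theta$ and has utility $s\sum_{c\in W}u(c)$. This lies in $[0,1]$ once $s$ is small. By Lemma~\ref{lem:exist}, choose a symmetric equilibrium that commutes with relabelling.

Suppose that a voter casts a ballot $B$ of length $j$. By symmetry, the probability that $c$ is elected depends only on $j$ and on whether $c\in B$. These probabilities sum to $k$, so they have the form
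\[
k/m+a_j\big(\one[c\in B]-j/m\big).
\]
The full ballot has the same effect as the empty one, and is never cast. For $1\le j\le d$ we have $|a_j|\le1$. Let $\hat B=B$ if $a_j\ge0$, and $\hat B=C\setminus B$ otherwise. Put $p_j=|\hat B|\in\{j,m-j\}$. We may assume that each $p_j$ is constant along the sequence.

Before costs, the ballot $B$ gains $s|a_j|\sum_{c\in\hat B}(u(c)-\bar u)$ over abstention. Among ballots of length $j$, this is maximised when $\hat B$ consists of $p_j$ candidates of highest utility. The maximum is
\[
\Gamma_j(u)=s|a_j|\,T_{p_j}(u),
\]
where $T_p(u)$ is the sum of the $p$ largest entries of $u-\bar u$. Let $\varphi_j(u)$ be the probability that type $u$ casts a ballot of length $j$. It is unchanged by permuting $u$. Type $0$ always abstains.

\medskip\noindent\emph{Step 2: utilities can be recovered linearly from behaviour.}
A \emph{plan} is a tuple $\sigma=(u;P_1,\dots,P_d)$, where $u\in\Theta\setminus\{0\}$ and each $P_j$ is a set of $p_j$ candidates of highest utility under $u$. A voter following this plan chooses her length as in the equilibrium. If that length is $j\ge1$, she casts the ballot of length $j$ with $\hat B=P_j$. Every plan is a best response.

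Let each non-zero type choose uniformly among its plans. This reproduces the equilibrium distribution of ballots, because a distribution on subsets of $C$ that is invariant under relabelling is determined by its distribution of lengths. Each plan, and type $0$, then has probability at least some $\mu>0$ depending only on $m$.

For a real vector $h$ indexed by plans, define linear maps
\[
(\Phi h)_{j,P}=\sum_{\sigma:\,P_j(\sigma)=P}h_\sigma\,\varphi_j(u_\sigma),\qquad\Upsilon h=\sum_\sigma h_\sigma\,(u_\sigma-\bar u_\sigma).
\]
Suppose that $\Phi h=0$ and $\|h\|_1\le\mu$. Add $h$, or $-h$, to the probabilities of the plans, and adjust the probability of type $0$ so that the total remains one. The distribution of ballots does not change. We thus obtain symmetric equilibria of two new electorates with the same outcome distribution.

Up to constants, their welfare functions are $\pm s\sum_{c\in W}(\Upsilon h)_c$. The two losses add up to the difference between the largest and smallest values of this function. That difference is at least $s\|\Upsilon h\|_\infty$, because $1\le k<m$ and the entries of $\Upsilon h$ sum to zero. Hence $\|\Upsilon h\|_\infty\le2\delta/s\to0$, so the norm of $\Upsilon$ on $\ker\Phi$ tends to zero.

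Let $Q$ be the orthogonal projection onto $(\ker\Phi)^\perp$. Then $\Upsilon-\Upsilon Q\to0$. Also, $\Upsilon Q$ vanishes on $\ker\Phi$ and so factors linearly through $\Phi$. Evaluating on unit vectors, we find $t_{j,P}\in\Rr^m$, not necessarily bounded along the sequence, such that every plan satisfies
\[
u-\bar u=\sum_j\varphi_j(u)\,t_{j,P_j}+o(1).
\]
Relabelling maps plans to plans and preserves $\varphi_j$. We may therefore replace $t_{j,P}$ by the average of $\tau^{-1}t_{j,\tau P}$ over all permutations $\tau$ of $C$. The averaged vector equals $t_j\one_P$ plus a constant vector, for a scalar $t_j$ independent of $P$. Thus, modulo constant vectors,
\begin{equation}\label{eq:decode}
u=\sum_{j=1}^dt_j\,\varphi_j(u)\,\one_{P_j}+o(1)\qquad\text{for every plan.}
\end{equation}

\medskip\noindent\emph{Step 3: each length measures one gap.}
If $p\ne p_j$, type $e_p$ has at least two choices of $P_j$. Comparing \eqref{eq:decode} for two plans that differ only in this choice gives $t_j\varphi_j(e_p)\to0$. As $e_p$ is not constant, \eqref{eq:decode} then requires $p_j=p$ for some $j$. So $j\mapsto p_j$ is a permutation of $\{1,\dots,d\}$. The vectors $e_1,\dots,e_d$ are linearly independent modulo constants. Applying \eqref{eq:decode} to $e_{p_j}$ and to $u^*$, we conclude that
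\begin{equation}\label{eq:limits}
t_j\varphi_j(e_{p_j})\to1,\qquad t_j\varphi_j(u^*)\to1,\qquad t_j\varphi_j(e_p)\to0\quad(p\ne p_j).
\end{equation}
In particular, type $u^*$ eventually uses every length $1,\dots,d$ with positive probability. Since costs are positive, $A=\max_j|a_j|>0$.

\medskip\noindent\emph{Step 4: optimal lengths.}
Put $\Gamma_0=0$. The function $\gamma\mapsto\max_{0\le j\le d}(\Gamma_j(u)-j\gamma)$ is convex and piecewise linear, and its slope is minus the optimal length. So there are thresholds $\theta_1\ge\dots\ge\theta_d\ge0$ such that the length cast is at least $j$ when $\gamma<\theta_j$, and less than $j$ when $\gamma>\theta_j$. Comparing with abstention gives $\theta_1=\max_{j\ge1}\Gamma_j(u)/j$. Integrating the slope gives $\sum_j\theta_j=\max_j\Gamma_j(u)$.

All thresholds are $O(sA)$, and $sA\to0$. By Assumption~\ref{ass}, the length is at least $j$ with probability $\rho\theta_j+o(sA)$. We may thus assume that, for all $j$ and all $u\in\Theta$, the following finite limits exist:
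\[
\bar a_j=\lim\frac{|a_j|}{A},\qquad\omega_j(u)=\lim\frac{\varphi_j(u)}{\rho sA}.
\]
With $\bar\Gamma_j(u)=\bar a_jT_{p_j}(u)$, the two identities for the thresholds become
\begin{equation}\label{eq:ident}
\sum_{j=1}^d\omega_j(u)=\max_{1\le j\le d}\frac{\bar\Gamma_j(u)}{j},\qquad\sum_{j=1}^dj\,\omega_j(u)=\max_{1\le j\le d}\bar\Gamma_j(u).
\end{equation}
Write $\omega_j=\omega_j(e_{p_j})$. Taking ratios in \eqref{eq:limits} shows that $\omega_j(u^*)=\omega_j$, and that $\omega_j(e_p)=0$ for $p\ne p_j$.

Apply \eqref{eq:ident} to $u=e_{p_j}$. Since $\max_i\bar a_i=1$ and $T_p(e_{p_j})>0$ for all $p\le d$, we obtain $\omega_j>0$, together with
\begin{equation}\label{eq:ineq}
\bar\Gamma_1(e_{p_j})\le\omega_j,\qquad\bar\Gamma_d(e_{p_j})\le j\,\omega_j .
\end{equation}

Now consider $u^*$. Length $1$ is optimal at some cost $\gamma$. Hence $\gamma\le\Gamma_1(u^*)$ and $\Gamma_j(u^*)\le\Gamma_1(u^*)+(j-1)\gamma\le j\,\Gamma_1(u^*)$ for all $j\ge1$. Length $d$ is also optimal at some positive cost, so $\Gamma_d(u^*)\ge\Gamma_j(u^*)$ for all $j$. Therefore \eqref{eq:ident} gives
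\[
\bar\Gamma_1(u^*)=\sum_j\omega_j,\qquad\bar\Gamma_d(u^*)=\sum_jj\,\omega_j .
\]
Each $T_p$ is additive on non-increasing vectors, so $\bar\Gamma_i(u^*)=\sum_j\bar\Gamma_i(e_{p_j})$. All the inequalities \eqref{eq:ineq} must then be equalities. It follows that $\bar a_1>0$ and
\begin{equation}\label{eq:last}
\bar\Gamma_d(e_{p_j})=j\,\bar\Gamma_1(e_{p_j})\qquad\text{for all }j .
\end{equation}

Finally, $p_1$ and $p_d$ are distinct and both belong to $\{1,d\}$. Direct calculation gives $T_1(e_1)=T_d(e_d)=d/m$ and $T_1(e_d)=T_d(e_1)=1/m$. So \eqref{eq:last} with $j=1$ says that $\bar a_d=d\,\bar a_1$, while with $j=d$ it says that $\bar a_d=\bar a_1$. This contradicts $d\ge2$.
\end{proof}

\end{document}
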